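# A Short Proof of Sink Equilibrium Selection by Perturbed Best Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Duan, Shi, Zhong, Marden and Bullo proposed a perturbed strict best response dynamics (SBRD) with finite memory that selects the sink equilibrium with the maximum cycle-based or memory-based metric. This paper derives their selection and approximation theorems from one identity: a stationary Markov chain enters a set as often as it leaves it. The proof needs no resistances, spanning trees, stochastic potentials or hitting times. The memory-based theorems are obtained exactly as stated. The cycle-based theorems need one correction: a two-agent example shows that the stated memory bound, which depends on the longest cycle, is insufficient. We prove them for all games with a bound that depends on the diameter of the optimal sink equilibrium. This bound is less than half the stated one whenever the path-length estimate in the original proof is valid.

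## I. Introduction

*Motivation and problem description:* Agents who take turns playing best responses eventually remain in a *sink equilibrium* [2], and a game can have many of these. To choose among them in multi-agent reinforcement learning, Yan *et al.* [1] store the last $m$ joint strategies and let the agents explore less when the stored strategies perform well. Their main result [1, Theorem 22] asserts that, for large $m$ and vanishing exploration, the strategies that persist in the memory are exactly those of the sink equilibrium whose worst cycle is best. We look for a direct, elementary proof of this result and of its three companions [1, Theorems 23 and 24, Corollary 25]. All references to [1] concern the arXiv version, which we have not compared with the journal version.

*Literature review:* The proof in [1] rests on Young's characterization of stochastically stable states by spanning trees of minimum resistance [3]. It verifies that the perturbation is regular, bounds the resistances, constructs a spanning tree on the set of all histories, and compares upper and lower bounds on stochastic potentials. We know of no other proof of these theorems. Related metrics for symmetric games appear in [4], and a recent analysis of value-dependent exploration in Markov games [5] also uses resistance trees. That state-dependent noise can determine the selected outcome was shown by Bergin and Lipman [6].

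The idea closest to ours is Ellison's radius–coradius principle [7]: a set that is harder to leave than to reach contains all stochastically stable states. Norman [8] adapted it to state-dependent noise. Betz and Le Roux [9] developed a tree-free theory of perturbed chains from a balance identity for escape probabilities. We borrow the comparison of entry with exit, but none of these theorems and none of their waiting-time or escape estimates. Because the memory can be overwritten in $m$ steps, it suffices to examine one time window and one path for each inferior sink equilibrium. Splitting walks into cycles is likewise a standard device, familiar from work on minimum cycle means [10] and also used in [1].

*Contributions:*

1. We prove a single elimination lemma (Lemma 8) that yields all four results. The only outside fact we use is the textbook description of the stationary distributions of a finite Markov chain.
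2. We weaken the growth condition on the exploration exponent, so that the designer need not know the number of sink equilibria.
3. We show that [1, Theorem 22] is false with its stated memory bound (Proposition 13). We prove its full conclusion under a corrected bound, with the other hypotheses unchanged (Theorem 9).

*Paper organization:* Section II fixes the setting and Section III compares the two metrics. Section IV contains the selection theorems and the counterexample. Section V concludes.

*Notation:* We write $[z]=\{1,\dots,z\}$, and $|S|$ for the size of a finite set $S$. The length of a sequence is its number of entries.

## II. Preliminaries

### A. Meta Games

A meta game has $n$ agents, finite strategy sets $\mathcal S^i$, and payoffs $J^i:\mathcal S\to\mathbb R$, where $\mathcal S=\mathcal S^1\times\dots\times\mathcal S^n$. In [1], the strategies are the stationary deterministic policies of a discounted stochastic game. Every finite game arises in this way: take one state, discount factors $\beta^i$, and rewards $(1-\beta^i)J^i$.

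Fix nonnegative weights $w^i$ with sum one. The *performance* of $s\in\mathcal S$ is $W(s)=\sum_i w^iJ^i(s)$. For a sequence $h$ of joint strategies, $W(h)$ is the average performance of its entries.

### B. Sink Equilibria

The *strict best response graph* has node set $\mathcal S$. It has an edge $s\to s'$ when $s'$ results from one agent switching to a best response that strictly raises its payoff. The nodes with no such outgoing edge are the pure Nash equilibria (PNE). We add a loop at each PNE, so that every node has a successor.

A *strict best response path* (SBRP) is a walk $(s_1,\dots,s_k)$ in this graph. It is *closed* if $s_k\to s_1$ is an edge. It is a *directed cycle* if it is closed and its entries are distinct.

**Definition 1** (Sink equilibrium). A sink equilibrium is a strongly connected component $Q$ that no edge leaves. Its diameter $D(Q)$ is the maximum, over $s,s'\in Q$, of the least number of edges in a walk from $s$ to $s'$.

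Let $\mathcal Q$ be the set of sink equilibria and let $v=|\mathcal Q|$. Since the graph is finite, every node has a walk to some sink equilibrium.

## III. Multi-Agent Policy Evaluation

Fix a memory length $m\ge1$. For $Q\in\mathcal Q$, let $\mathcal C(Q)$ be the set of directed cycles in $Q$, and let $Y(Q)$ be the set of SBRPs of length $m$ in $Q$.

**Definition 2** (Cycle-based and memory-based metrics [1]).
$$
M_c(Q)=\min_{\mathcal L\in\mathcal C(Q)}W(\mathcal L),\qquad M_m(Q)=\min_{h\in Y(Q)}W(h).
$$

The following assumption from [1] is needed only for the cycle-based metric.

**Assumption 3** (Payoff bound). All payoffs lie in $[0,J_{\max}]$.

**Lemma 4** (Comparison of the metrics). *Under Assumption 3, every $Q\in\mathcal Q$ satisfies*

(i) $M_m(Q)\le M_c(Q)$;

(ii) $M_m(Q)\ge M_c(Q)-D(Q)J_{\max}/m$.

*Proof.* Regarding (i), take a cycle that attains $M_c(Q)$. From each of its nodes, follow the cycle to form an SBRP of length $m$. Together these SBRPs contain each node of the cycle exactly $m$ times. Their performances therefore average to $M_c(Q)$, and one of them is at most $M_c(Q)$.

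Regarding (ii), a closed SBRP with a repeated entry splits into two shorter closed SBRPs. By induction, every closed SBRP in $Q$ has performance at least $M_c(Q)$. Any $h\in Y(Q)$ can be closed by adding $k\le D(Q)$ entries: follow a shortest walk from a successor of its last entry to its first entry, omitting the endpoint. Hence
$$
mW(h)+kJ_{\max}\ge(m+k)M_c(Q)\ge mM_c(Q).\qquad\blacksquare
$$

## IV. Multi-Agent Policy Seeking

### A. Perturbed Strict Best Response Dynamics

The dynamics of [1, Table I] is a Markov chain $P^\epsilon$ on the set $\mathcal H=\mathcal S^m$ of *history states*, where $\epsilon\in[0,1)$. To *append* $s'$ to $(s_1,\dots,s_m)$ means to move to $(s_2,\dots,s_m,s')$. The exploration rate at $h$ is
$$
\bar\epsilon(h)=\epsilon^{f(W(h))},
$$
where $f$, denoted by $f_\delta$ in [1], is of the following kind.

**Definition 5** (Feasible function [1]). For $\delta>0$, a function $f:\mathbb R\to\mathbb R_{>0}$ is $\delta$-feasible if it is non-decreasing and $f(x+\delta)>(vn-n+1)f(x)$ for all $x$.

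A step from a state $h$ with last entry $s$ has two stages. All random draws are independent.

1. (**Strategy selection**) An agent $j$ is drawn uniformly. Each agent *explores* with probability $\bar\epsilon(h)$, in which case it draws a uniform strategy. If $j$ does not explore, it draws a uniform best response to $s^{-j}$. Any other agent that does not explore keeps its strategy. Call the result $s'$.
2. (**History update**) The memory *explores* with probability $\bar\epsilon(h)$, in which case it appends $s'$. Otherwise it appends $s$ if $s$ is a PNE, appends $s'$ if $s$ is not a PNE and $J^j(s')>J^j(s)$, and stays unchanged in the remaining case.

We use only three immediate consequences of this description.

- **(F1)** Under $P^0$, the state either stays unchanged or appends a successor of its last entry. Each successor is appended with positive probability.
- **(F2)** If none of the $n+1$ possible explorations occurs, the step follows $P^0$. Some exploration occurs with probability at most $(n+1)\bar\epsilon(h)$. In particular, $P^\epsilon\to P^0$ as $\epsilon\to0$.
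- **(F3)** If all $n+1$ explorations occur, a uniform joint strategy is appended. Thus any given one is appended with probability at least $\bar\epsilon(h)^{n+1}/|\mathcal S|$.

### B. Background on Finite Markov Chains

We need one standard fact [11, Ch. 1]. Each closed communicating class of a finite Markov chain supports exactly one stationary distribution, which is positive on the whole class. Every stationary distribution is a convex combination of these.

For $\epsilon>0$, (F3) shows that any state can be reached from any other in $m$ steps. Hence $P^\epsilon$ has a unique stationary distribution $\pi^\epsilon$.

**Definition 6** (Stochastic stability). A state $h$ is stochastically stable if $\lim_{\epsilon\to0}\pi^\epsilon(h)>0$. A joint strategy $s$ is *recorded with nonzero probability as $\epsilon\to0$* if $\pi^\epsilon(\{h:s\text{ occurs in }h\})$ does not tend to zero.

### C. Policy Seeking

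We first describe the possible limits of $\pi^\epsilon$, and then rule out the inferior sink equilibria.

**Proposition 7** (Unperturbed process). *The closed communicating classes of $P^0$ are the sets $Y(Q)$, $Q\in\mathcal Q$. Let $\mu_Q$ be the stationary distribution of $P^0$ on $Y(Q)$. Then every limit point of $\pi^\epsilon$ as $\epsilon\to0$ is a convex combination*
$$
\pi^0=\sum_{Q\in\mathcal Q}\lambda_Q\,\mu_Q. \tag{1}
$$

*Proof.* By (F1), $P^0$ cannot leave $Y(Q)$. Suppose that the last entry of a state $h$ has a walk to $Q$. Then $P^0$ can lead from $h$ to any $(y_1,\dots,y_m)\in Y(Q)$, by following a walk to $y_1$ and then appending $y_2,\dots,y_m$. So each $Y(Q)$ is a closed communicating class. There are no others, because every state leads to some $Y(Q)$. Finally, passing to the limit in $\pi^\epsilon P^\epsilon=\pi^\epsilon$ gives $\pi^0P^0=\pi^0$, and hence (1). $\blacksquare$

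**Lemma 8** (Elimination). *Let $f$ be $\delta$-feasible. If $Q,Q'\in\mathcal Q$ satisfy $M_m(Q')\ge M_m(Q)+\delta$, then $\lambda_Q=0$ for every limit point (1).*

*Proof.* Put
$$
r_{\rm out}=f(M_m(Q')),\qquad r_{\rm in}=(n+1)f(M_m(Q)).
$$
Since $Q\ne Q'$, we have $v\ge2$ and $vn-n+1\ge n+1$. Definition 5 then gives $r_{\rm out}>r_{\rm in}$.

Write $Y=Y(Q')$, and choose $h\in Y(Q)$ with $W(h)=M_m(Q)$. Note that $h\notin Y$. Let $h_0,h_1,\dots$ be the chain $P^\epsilon$ started from $\pi^\epsilon$. Because $\Pr(h_0\in Y)=\Pr(h_m\in Y)$,
$$
\Pr(h_0\notin Y,\ h_m\in Y)=\Pr(h_0\in Y,\ h_m\notin Y). \tag{2}
$$

The event on the right requires one of $m$ steps to leave $Y$. As $Y$ is closed under $P^0$, that step needs an exploration at a state of $Y$, where the rate is at most $\epsilon^{r_{\rm out}}$. By (F2), the right side of (2) is at most $m(n+1)\epsilon^{r_{\rm out}}$.

For the left side, fix $(y_1,\dots,y_m)\in Y$. The event occurs if $h_0=h$ and the chain appends $y_1,\dots,y_m$ in turn. By (F3), the first of these steps has probability at least $\epsilon^{r_{\rm in}}/|\mathcal S|$. By (F1) and (F2), the probabilities of the other $m-1$ steps have positive limits. So the left side is at least $c\,\pi^\epsilon(h)\epsilon^{r_{\rm in}}$ for some constant $c>0$ and all small $\epsilon$.

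Combining the two bounds,
$$
\pi^\epsilon(h)\le\frac{m(n+1)}{c}\,\epsilon^{\,r_{\rm out}-r_{\rm in}}\longrightarrow0 .
$$
Thus $\lambda_Q\mu_Q(h)=\pi^0(h)=0$. Since $\mu_Q(h)>0$, we get $\lambda_Q=0$. $\blacksquare$

The main theorem follows.

**Theorem 9** (Maximum cycle-based metric). *Suppose that Assumption 3 holds, and let $Q^*\in\mathcal Q$ and $\delta_0>0$. If*

(I) *$M_c(Q^*)\ge M_c(Q)+\delta_0$ for every $Q\in\mathcal Q\setminus\{Q^*\}$;*

(II) *$f$ is $\delta$-feasible for some $\delta\in(0,\delta_0)$;*

(III) *$m\ge D(Q^*)J_{\max}/(\delta_0-\delta)$,*

*then $\pi^\epsilon\to\mu_{Q^*}$. In particular,*

(i) *the stochastically stable states are exactly those in $Y(Q^*)$;*

(ii) *the joint strategies recorded with nonzero probability as $\epsilon\to0$ are exactly those in $Q^*$.*

*Proof.* For $Q\ne Q^*$, Lemma 4 together with (I) and (III) gives
$$
M_m(Q^*)\ge M_c(Q^*)-(\delta_0-\delta)\ge M_c(Q)+\delta\ge M_m(Q)+\delta. \tag{3}
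$$
By Lemma 8, the only limit point of $\pi^\epsilon$ is $\mu_{Q^*}$. The probability simplex is compact, so $\pi^\epsilon\to\mu_{Q^*}$.

Regarding (i), the support of $\mu_{Q^*}$ is $Y(Q^*)$. Regarding (ii), the states in $Y(Q^*)$ contain only elements of $Q^*$, and each element of $Q^*$ is the first entry of one of them. $\blacksquare$

**Theorem 10** (Maximum memory-based metric). *Let $m\ge1$ be arbitrary, and let $Q^*\in\mathcal Q$ and $\delta_0>0$. If*

(I) *$M_m(Q^*)\ge M_m(Q)+\delta_0$ for every $Q\in\mathcal Q\setminus\{Q^*\}$;*

(II) *$f$ is $\delta$-feasible for some $\delta\in(0,\delta_0)$,*

*then all conclusions of Theorem 9 hold.*

*Proof.* Use (I) in place of (3) in the preceding proof. $\blacksquare$

### D. Approximation of the Maximum Metrics

The same argument applies when no gap $\delta_0$ is known. Unlike [1], we do not need the maximizer to be unique.

**Corollary 11** (Approximation). *Let $0<\delta<\bar\delta$ and let $f$ be $\delta$-feasible. Let $M$ be $M_c$ or $M_m$, and let $Q^*$ maximize $M$. If $M=M_c$, suppose also that Assumption 3 holds and $m\ge D(Q^*)J_{\max}/(\bar\delta-\delta)$. Then every joint strategy recorded with nonzero probability as $\epsilon\to0$ lies in a sink equilibrium $Q$ with $M(Q)\ge M(Q^*)-\bar\delta$.*

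*Proof.* Suppose that $M(Q)<M(Q^*)-\bar\delta$. Then $M_m(Q^*)\ge M_m(Q)+\delta$. This is immediate for $M=M_m$, and for $M=M_c$ it is (3) with $\bar\delta$ in place of $\delta_0$. By Lemma 8, every limit point of $\pi^\epsilon$ is supported on the classes of the remaining sink equilibria. By compactness, the probability of all other states tends to zero. $\blacksquare$

**Remark 12** (Growth condition). The factor $vn-n+1$ was used only to obtain $f(x+\delta)>(n+1)f(x)$ in Lemma 8. All three results therefore hold with the factor $n+1$. For example, $f(x)=(n+2)^{x/\delta}$ works for any number of sink equilibria.

### E. The Memory Bound

In place of condition (III), [1, Theorem 22] assumes
$$
m\ge\frac{2LJ_{\max}}{\delta_0-\delta}, \tag{4}
$$
where $L$ is the greatest length of a directed cycle in a sink equilibrium. Its other hypotheses and its conclusions (i) and (ii) are those of Theorem 9.

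Condition (4) implies (III) whenever $D(Q^*)\le2L$. The proof of [1, Lemma 17] uses the claim that an SBRP with distinct entries in a sink equilibrium has length at most $L$. In every game where this claim is true, $D(Q^*)<L$, so the bound in (III) is less than half the bound in (4). The same comparison holds in all games if $L$ is redefined as $\max_{Q\in\mathcal Q}|Q|$. These remarks apply equally to Corollary 11 and [1, Theorem 24].

With $L$ as defined in [1], however, the claim can fail, and so can the theorem.

**Proposition 13** (Cycle length does not suffice). *Let $J_{\max}=20$, $\delta_0=3$ and $\delta=1/2$. For every even $m\ge64$, there is a two-agent meta game with $L=4$ that satisfies Assumption 3, condition (I) of Theorem 9 and (4), but in which no state of $Y(Q^*)$ is stochastically stable for any $\delta$-feasible $f$.*

*Proof.* Give both agents the strategies $\{0,1,\dots,m\}$, and set
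$$
J^1(a,b)=\begin{cases}1&a=b=0,\\ 1&a,b\ge1,\ |a-b|=1,\\ 0&\text{otherwise,}\end{cases}
\qquad
J^2(a,b)=\begin{cases}11&a=b=0,\\ 20&a=b\ge1,\\ 16&a\ge1,\ b=a+1,\\ 0&\text{otherwise.}\end{cases}
$$
Take $(w^1,w^2)=(0,1)$, so that $W=J^2$.

The unique best response of agent 2 to $a$ is $a$. Hence every sink equilibrium contains a diagonal node $(k,k)$. The node $(0,0)$ is a PNE. For $k\ge1$, the successors of $(k,k)$ are the nodes $(k',k)$ with $k'\in[m]$ and $|k'-k|=1$. The only successor of such a node is $(k',k')$. So there are exactly two sink equilibria,
$$
Q_0=\{(0,0)\},\qquad Q^*=\{(a,b)\in[m]^2:|a-b|\le1\}.
$$

Consider a directed cycle in $Q^*$, and let $(k+1,k+1)$ be its highest diagonal node. The preceding and following diagonal nodes are both $(k,k)$, so the cycle is
$$
(k,k)\to(k+1,k)\to(k+1,k+1)\to(k,k+1)\to(k,k).
$$
Thus $L=4$ and $M_c(Q^*)=(20+0+20+16)/4=14$, while $M_c(Q_0)=11$. Condition (I) holds with $\delta_0=3$, and (4) reads $m\ge64$.

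On the other hand, the SBRP
$$
(1,1),\ (2,1),\ (2,2),\ (3,2),\ \dots,\ (\tfrac m2,\tfrac m2),\ (\tfrac m2+1,\tfrac m2)
$$
has length $m$, and the performances of its entries alternate between $20$ and $0$. Therefore $M_m(Q^*)\le10$, whereas $M_m(Q_0)=11$. Theorem 10, applied to $Q_0$ with gap $1>\delta$, shows that the constant history at $(0,0)$ is the only stochastically stable state. $\blacksquare$

Since $m$ can be arbitrarily large here, no memory bound depending only on $n,v,L,J_{\max},\delta_0$ and $\delta$ can suffice. Moreover, $D(Q^*)<|Q^*|<3m$ in these games, so the linear dependence on $D(Q^*)$ in (III) cannot be replaced by a sublinear one.

## V. Conclusion

The perturbed SBRD can move from the worst history of an inferior sink equilibrium into the optimal one within $m$ steps. This move is far more likely than any exit from the optimal one over the same period. Together with the stationarity identity (2), that observation proves the selection and approximation theorems of [1]. The memory-based results hold as stated. The cycle-based results hold once the memory bound is expressed through the diameter of the optimal sink equilibrium, and some such correction is necessary.
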